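# Heavy-Ball Momentum in the Critic Provably Accelerates Online Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-ball momentum has been proposed to speed up the critic of an actor-critic (AC) algorithm, but the known guarantee is best when the momentum is switched off. We prove that the acceleration is real and determine its exact order. We study the online algorithm that updates a linear critic and a plain stochastic-gradient actor once per Markovian transition. The stepsizes are constant, and the feature covariance may be arbitrarily ill-conditioned. For a realizable critic of fixed dimension, the worst-case number of transitions needed to find an $\epsilon$-approximate stationary point is $\Theta(\epsilon^{-9/4})$ without momentum and $\Theta(\epsilon^{-2})$ with it. The gap survives tuning: for every large sample budget, one finite Markov decision process is hard for all momentum-free stepsize pairs at once. Momentum helps because it reduces the Markovian bias of the critic from first to second order in the stepsize.

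**Index Terms:** Acceleration, actor-critic algorithms, heavy-ball momentum, lower bounds, Markovian noise.

## I. Introduction

In model-free reinforcement learning, an agent improves a policy from the transitions of an unknown Markov decision process (MDP). Actor-critic (AC) algorithms do so with two coupled recursions [2], [3]. The critic estimates the value function by temporal-difference (TD) learning, and the actor follows the resulting estimate of the policy gradient.

Double-loop AC algorithms solve the critic problem accurately before each actor update [4]. Single-loop algorithms update both recursions together. Two-timescale stepsizes reach squared gradient norm $\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-5/2})$ samples [5]. Single-timescale stepsizes need $\mathcal O(\epsilon^{-2})$ independent samples [6], [7] or $\tilde{\mathcal O}(\epsilon^{-2})$ Markovian samples [8]. More recent $\epsilon^{-2}$ guarantees treat finite MDPs [9], [10].

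The analyses in [4]–[8] assume that the mean TD matrix is uniformly definite. Under this *exploration assumption*, their constants blow up as the smallest eigenvalue tends to zero. The assumption is known to be unnecessary for evaluating a fixed policy [11]. In an AC algorithm, however, the critic must follow a moving target in directions that it learns slowly.

Dong et al. [1] added heavy-ball (HB) momentum to the critic of advantage actor-critic (A2C), obtaining the HB-A2C algorithm. Their stated rate is again $\mathcal O(K^{-1/2})$ after $K$ updates. It requires the exploration assumption and rollouts as long as the mixing time, and its constants are smallest without momentum. Later work uses variance-reducing corrections in the critic [10] or the actor [12]. For plain HB momentum, results under independent noise point against acceleration [13], [14]. This leaves open the question behind [1]: can HB momentum in the critic alone make an AC algorithm faster?

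**Contributions.** We answer this question for the algorithm that uses one transition per update.

- We prove a finite-time bound for HB-A2C with no exploration assumption and no logarithmic factor. It gives the rate $K^{-1/2}$ with momentum and $K^{-4/9}$ without it (Theorem 1).
- For each large $K$, we construct one MDP on which no choice of constant stepsizes improves either rate (Theorem 2). To our knowledge, this is the first proof that HB momentum changes the sample-complexity exponent of an AC algorithm.

Several ingredients are known. Constant stepsizes cause a first-order bias under Markovian noise, which [15], [16] reduce by extrapolation. The Poisson-equation method is classical [17], and its repeated use together with low-pass filtering appears in [18]. We also use the auxiliary HB iterate of [19] and a small-gain argument in the spirit of [7]. One part of the hard instance is a relaxation oscillator of FitzHugh type [20].

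**Notation:** The Euclidean, Frobenius, and $L^2(\mu)$ norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_\mu$. For a sequence $y$, we write $\partial y_k=y_k-y_{k+1}$. The history up to and including state $s_k$ is $\mathcal F_k$. The positive constants $C$ and $c$ may change between occurrences. Both $C$ and $1/c$ are at most polynomial in the critic dimension $d_w$, with coefficients that depend only on $\gamma$ and $B$ below.

## II. Preliminaries

### A. Problem description

Consider an MDP with general state and action spaces, discount factor $\gamma\in(0,1)$, and initial distribution $\nu$. Rewards may be random and satisfy $|r|\le B$, where $B\ge1$. The policy has a positive density $\pi_v(a|s)$ with $v\in\mathbb R^{d_v}$ and induces the state kernel $P_v$. The value function, objective, and discounted visitation measure are
$$
V_v(s)=\mathbb E\Big[\sum_{j\ge0}\gamma^jr_j\,\Big|\,s_0=s\Big],\quad J(v)=(1-\gamma)\,\nu V_v,\quad \mu_v=(1-\gamma)\sum_{j\ge0}\gamma^j\nu P_v^j. \tag{1}
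$$

As in [4], the data form one trajectory with restarts. After taking action $a_k$ and receiving reward $r_k$, the agent draws an independent flag $\chi_k\sim\mathrm{Bernoulli}(\gamma)$. The state $s_{k+1}$ follows the MDP if $\chi_k=1$ and is drawn from $\nu$ otherwise. We call the segment between two restarts an episode. Without restarts, the mean actor update need not be a gradient [21].

Let $o_k=(s_k,a_k,r_k,\chi_k,s_{k+1})$. Under a fixed policy, the chain has stationary distribution $\mu_v$. We write $\mathbb E_v$ for the expectation over a stationary observation $o=(s,a,r,\chi,s')$. The policy gradient theorem [3] reads
$$
\nabla J(v)=\mathbb E_v\big[(r+\chi V_v(s')-V_v(s))\nabla\log\pi_v(a|s)\big]. \tag{2}
$$
As in [1], [8], we measure the iterates $v_k$ by
$$
\mathcal R_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla J(v_k)\|^2 .
$$
A uniformly chosen iterate is an $\epsilon$-approximate stationary point when $\mathcal R_K\le\epsilon$.

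### B. Function approximation

The critic approximates $V_v(s)$ by $\phi(s)^\top w$, where $w\in\mathbb R^{d_w}$ and $\|\phi(s)\|\le1$. Define
$$
\delta(w;o)=r+(\chi\phi(s')-\phi(s))^\top w,
$$
$$
\Sigma_v=\mathbb E_v[\phi(s)\phi(s)^\top],\qquad A_v=\mathbb E_v[\phi(s)(\phi(s)-\chi\phi(s'))^\top].
$$
The measures $\mu_v$ are mutually absolutely continuous. Hence the matrices $\Sigma_v$ have a common range, which almost surely contains every observed feature. After restricting to it, we may take $\Sigma_v$ to be invertible. No bound on its inverse will be used.

When $v$ is fixed, we drop the subscript and write $\|x\|_\Sigma=\|\Sigma^{1/2}x\|$ and $\|x\|_*=\|\Sigma^{-1/2}x\|$. Thus $\|x\|_\Sigma\le\|x\|\le\|x\|_*$. Since $\gamma\mu P\le\mu$, every $f\in L^2(\mu)$ satisfies
$$
\mathbb E_v[\chi f(s')^2]\le\|f\|_\mu^2,\qquad \|\gamma Pf\|_\mu\le\sqrt\gamma\,\|f\|_\mu . \tag{3}
$$
With $\sigma=1-\sqrt\gamma$, the Cauchy–Schwarz inequality then gives
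$$
\langle x,Ax\rangle\ge\sigma\|x\|_\Sigma^2,\qquad \|Ax\|_*\le2\|x\|_\Sigma. \tag{4}
$$

## III. Heavy-Ball Acceleration of Online Actor-Critic

### A. Algorithm development

We use the recursions of [1] with one transition per update. The momentum-free A2C algorithm is the case $\eta=1$.

> **Algorithm 1: Online HB-A2C**
>
> Choose $\alpha,\beta,\eta\in(0,1]$. Set $v_0=0$ and $w_0=n_{-1}=0$, and draw $s_0\sim\nu$.
>
> For $k=0,1,\dots$, observe $o_k$ under $\pi_{v_k}$ and update
> $$
> \begin{aligned}
> n_k&=(1-\eta)n_{k-1}-\eta\,\delta(w_k;o_k)\phi(s_k),\\
> w_{k+1}&=\mathrm{proj}_{\{\|w\|\le4B\}}[w_k-\beta n_k],\\
> v_{k+1}&=v_k+\alpha\,\delta(w_k;o_k)\nabla\log\pi_{v_k}(a_k|s_k).
> \end{aligned}
> $$

The projection residual $z_k=w_k-\beta n_k-w_{k+1}$ satisfies $\langle z_k,w_{k+1}\rangle=4B\|z_k\|$. We set $w_{-1}=z_{-1}=0$.

### B. Convergence analysis

**Assumption 1.** For every $(s,a)$, the score $\nabla\log\pi_v(a|s)$ has norm at most $B$ and is $B$-Lipschitz in $v$.

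**Assumption 2.** For every $v$, there is a vector $w_v$ with $\|w_v\|\le B$ and $\|V_v-\phi^\top w_v\|_{\mu_v}^2\le\epsilon_{\rm app}$.

The realizable setting of [1] corresponds to $\epsilon_{\rm app}=0$. Under Assumption 1, $\nabla_vV_v(s)$ is bounded by $C$ and is $C$-Lipschitz, uniformly in $s$ [22, Lemma 3.2]. The same holds for $\nabla J$. Since $|\delta(w_k;o_k)|\le9B$, we also have
$$
\|n_k\|\le9B,\quad\|n_k-n_{k-1}\|\le18B\eta,\quad\|z_k\|\le9B\beta,\quad\|v_{k+1}-v_k\|\le9B^2\alpha. \tag{5}
$$
Throughout this subsection, both assumptions hold and
$$
\beta^4\le\alpha,\qquad\beta\le c_0\eta, \tag{6}
$$
where $c_0\le1$ is a sufficiently small constant.

The TD fixed point has no uniform Lipschitz constant in our setting. We replace it by a ridge approximation. For $\rho\in(0,1]$ with $\rho\ge\epsilon_{\rm app}$, let
$$
u(v)=\arg\min_w\ \|V_v-\phi^\top w\|_{\mu_v}^2+\rho\|w\|^2 .
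$$
This vector is used only in the analysis.

**Lemma 1.** *We have $\|u(v)\|\le2B$, $\|V_v-\phi^\top u(v)\|_{\mu_v}\le2B\sqrt\rho$, and*
$$
\|u(v')-u(v)\|\le C\big(\rho^{-1/4}\|v'-v\|+\rho\big).
$$

*Proof:* See Appendix A. ∎

Next, fix a policy and consider the linear HB system with inputs $y_k$ and residuals $z_k$:
$$
n_k=(1-\eta)n_{k-1}+\eta(A\Delta_k+y_k),\qquad\Delta_{k+1}=\Delta_k-\beta n_k-z_k. \tag{7}
$$
Its state is $S_k=(\Delta_k,n_{k-1})$. For $S=(\Delta,n)$, define
$$
x(S)=\Delta-\frac{\beta(1-\eta)}{\eta}n,\qquad\|S\|_E^2=\|x(S)\|^2+\frac{\beta^2}{\eta^2}\|n\|^2,\qquad\|S\|_\Sigma=\|\Delta\|_\Sigma .
$$
The Hilbert norm $\|\cdot\|_E$ does not depend on the policy, and $\|\Delta\|\le\sqrt2\|S\|_E$.

With zero initial state and zero residuals, let $G_jy$ be the state $S_{j+1}$ produced by the single input $y_0=y$. Let $\Gamma_jy$ be the vector $\Delta_j$ produced by the constant input $y$.

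**Lemma 2.** *For any splitting $y_k=f_k+e_k$, system (7) satisfies*
$$
\begin{aligned}
\|S_{k+1}\|_E^2\le{}&\|S_k\|_E^2-\sigma\beta\|S_k\|_\Sigma^2-2\langle z_k,x(S_{k+1})\rangle\\
&+C\beta\big(\|f_k\|_*^2+\|e_k\|^2+\|\Delta_k\|\|e_k\|\big).
\end{aligned} \tag{8}
$$
*Moreover, for every $\ell\ge1$,*
$$
\|G_jy\|_E\le\sqrt2\beta\|y\|,\quad\sum_{j\ge0}\mathbb E_v\|G_j\phi(s)\|_E^2\le C\beta,\quad\sum_{j<\ell}\mathbb E_v\|\Gamma_j\phi(s)\|_\Sigma^2\le C\ell. \tag{9}
$$

*Proof:* See Appendix B. ∎

We now study a block of $\ell\le1/\alpha$ consecutive steps. In Lemmas 3–6, time is counted from the start of the block and expectations are conditional on the history $\mathcal F_0$ at that time. The objects $A,\Sigma,\mu,P,u$ refer to the policy $v_0$ at that time. Put
$$
\theta_k=\sqrt\alpha+\|v_k-v_0\|,\qquad\Theta^2=\max_{0\le k\le\ell}\mathbb E\theta_k^2,\qquad\mathcal E=\rho+\beta^2\eta^2+\frac1\ell .
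$$
Let $\psi(o)=(\phi(s),\nabla\log\pi_{v_0}(a|s))$. The joint noise of the two recursions is
$$
\xi_k=\delta(w_k;o_k)\psi(o_k)-\mathbb E_{v_0}[\delta(w;o)\psi(o)]\big|_{w=w_k}.
$$
Superscripts $\rm c$ and $\rm a$ denote the critic and actor components. For a joint vector, $\|f\|_*^2=\|f^{\rm c}\|_*^2+\|f^{\rm a}\|^2$.

**Lemma 3.** *For $0\le k<\ell$, we can write $\xi_k=m_k+\partial^2p_k+\partial q_k+f_k+e_k$ with the following properties.*

1. *Let $T_k$ be $\mathcal F_0$-measurable linear maps into a Euclidean space with $\sum_k\mathbb E_{v_0}\|T_k\psi\|^2\le t$. Then $\sum_kT_km_k$ has mean zero and second moment at most $Ct$. If also $\max_k\|T_k\|^2\le t$, its sixteenth moment is at most $Ct^8$.*
2. *We have $\|p_k\|\le C$, $\|q_k\|\le C\beta$, and $p_0=p_1=q_0=0$.*
3. *We have $\mathbb E\|f_k\|_*^2\le C(\Theta^2+\beta^2\eta^2)$.*
4. *We have $\|e_k\|\le C$ and $\sum_{k<\ell}\|e_k\|\le C(N+\sum_{k<\ell}\|z_k\|)$, where $N\ge0$ and $\mathbb EN\le C(1+\ell\Theta^2)$.*

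*Proof:* See Appendix C. ∎

Property 3 contains the benefit of momentum. The bias caused by correlation between the critic and the current observation has order $\beta\eta$.

The critic state $S_k=(w_k-u,n_{k-1})$ obeys (7) with input $-b-\xi_k^{\rm c}$, where $b=\mathbb E_{v_0}[\delta(u;o)\phi(s)]$. The Bellman equation, (3), and Lemma 1 give $\|b\|_*\le C\sqrt\rho$. We split the state as
$$
S_k=M_k+R_k+D_k .
$$
Here $M$ solves (7) with input $-m^{\rm c}$. The sequence $R$ solves (7) with $A$ replaced by zero and input $-(\partial^2p+\partial q)^{\rm c}$. Both start from zero and have zero residuals. The remainder $D$ is the tracking error. Define
$$
\mathcal G=\Big\{\max_{k\le\ell}\|M_k\|_E\le\tfrac12\Big\},\quad\mathcal W=\sum_{k<\ell}\big(\sigma\beta\|D_k\|_\Sigma^2+\|z_k\|\big),\quad W=\frac{\mathbb E[\mathbf 1_{\mathcal G}\mathcal W]}{\beta\ell}.
$$

**Lemma 4.** *We have $\mathbb P(\mathcal G^c)\le C\beta^4$. For $k\le\ell$,*
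$$
\mathbb EM_k=0,\qquad\mathbb E\|M_k\|_E^2\le C\beta,\qquad\mathbb E\Big\|\sum_{j<k}M_j\Big\|_\Sigma^2\le C\ell,
$$
$$
\|R_k\|_\Sigma\le C\beta\eta,\qquad\|R_k\|_E\le C\beta .
$$

*Proof:* See Appendix D. ∎

For our stepsizes, the variance bound $C\beta$ is far larger than the target accuracy. The actor, however, is affected only through partial sums of $M$. This is why we track $W$ instead of the mean squared error of the critic. The next two lemmas couple $W$ with the motion of the actor.

**Lemma 5.** *For $k\le\ell$,*
$$
\mathbb E\|v_k-v_0-\alpha k\nabla J(v_0)\|^2\le C(\alpha\ell)^2(\mathcal E+\Theta^2+W).
$$

*Proof:* See Appendix E. ∎

**Lemma 6.** *Let $S'=(w_\ell-u(v_\ell),n_{\ell-1})$ be the initial state of the next block. If $\rho\ge(\beta\ell)^{-4/3}$, then*
$$
W\le\frac{2}{\beta\ell}\big(\|S_0\|_E^2-\mathbb E\|S'\|_E^2\big)+C(\mathcal E+\Theta^2).
$$

*Proof:* See Appendix F. ∎

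**Theorem 1.** *Under Assumptions 1 and 2 and condition (6), Algorithm 1 satisfies, for all $K\ge1$,*
$$
\mathcal R_K\le C\Big[\frac1{\alpha K}+\alpha+\Big(\frac\alpha\beta\Big)^{4/3}+(\beta\eta)^2+\epsilon_{\rm app}\Big]. \tag{10}
$$
*The constants $C$ and $c_0$ depend only on $\gamma$, $B$, and $d_w$.*

*Proof:* Take $\ell=\lfloor h_0/\alpha\rfloor$ and $\rho=(\beta\ell)^{-4/3}+\epsilon_{\rm app}$, where $h_0\le1$ is a small constant. The constants in Lemmas 5 and 6 do not depend on $h_0$. Since $\nabla J$ is bounded, (10) is trivial unless $\alpha\le h_0/2$, $\rho\le1$, and $K\ge\ell$. We assume these conditions. Then $h=\alpha\ell$ lies in $[h_0/2,h_0]$, and $\beta\ge\alpha$. Within a block, write $g=\|\nabla J(v_0)\|$.

**Step 1: Characterization of actor drift.** Lemma 5 gives $\Theta^2\le2\alpha+Ch^2(g^2+\mathcal E+\Theta^2+W)$. Since $\alpha\le h\mathcal E$, a small $h_0$ yields
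$$
\Theta^2\le Ch\mathcal E+Ch^2(g^2+W). \tag{11}
$$

**Step 2: Characterization of actor progress.** By smoothness of $J$, Lemma 5, Young's inequality, and (11),
$$
\begin{aligned}
\mathbb EJ(v_\ell)-J(v_0)&\ge hg^2-Chg\sqrt{\mathcal E+\Theta^2+W}-C\Theta^2\\
&\ge\tfrac14hg^2-Ch(\mathcal E+W).
\end{aligned} \tag{12}
$$

**Step 3: Coupling of the recursions.** Substituting (11) into Lemma 6 gives
$$
W\le\frac4{\beta\ell}\big(\|S_0\|_E^2-\mathbb E\|S'\|_E^2\big)+C\mathcal E+Ch^2g^2 . \tag{13}
$$
Let a bar denote the expected average over the first $\lceil K/\ell\rceil$ blocks. Both $J$ and $\|S_0\|_E$ are bounded. Hence (12) and (13) telescope to
$$
\overline{g^2}\le\frac C{\alpha K}+C(\mathcal E+\overline W),\qquad\overline W\le\frac C{\beta K}+C\mathcal E+Ch^2\,\overline{g^2}.
$$
For small $h_0$, it follows that $\overline{g^2}+\overline W\le C(1/(\alpha K)+\mathcal E)$. Every step of a block satisfies $\mathbb E\|\nabla J(v_k)\|^2\le2g^2+C\Theta^2$, and the blocks contain at most $2K$ steps. Now (11) and the definitions of $\ell$ and $\rho$ give (10). ∎

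**Remark 1.** The exponents have a simple interpretation. The critic needs $1/(\beta\epsilon)$ steps to learn a direction with eigenvalue $\epsilon$. By smoothness, a value component of size $\sqrt\epsilon$ can vary over a policy distance as short as $\epsilon^{1/4}$. The actor covers this distance in $1/(\alpha\epsilon^{1/4})$ steps, so tracking requires $\alpha\lesssim\beta\epsilon^{3/4}$.

Meanwhile, an observation of age $j$ has entered the critic with weight $\beta(1-(1-\eta)^j)$. Only recent observations are correlated with the present one, so the bias has order $\beta\eta$. Keeping it below $\sqrt\epsilon$ allows $\beta\asymp\epsilon^{1/2}$ when $\eta=1$, and $\beta\asymp\epsilon^{1/4}$ when $\eta\asymp\beta$.

### C. Lower bounds and exact acceleration

A better upper bound does not by itself prove acceleration. We next show that the momentum-free algorithm is slower even when its stepsizes are tuned to the instance.

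**Theorem 2.** *There is an absolute constant $B_0$ with the following property. Fix $\gamma\in(0,1)$ and $B\ge B_0$. For every sufficiently large $K$, there is a finite MDP with $d_v=5$ and $d_w=7$ that satisfies Assumptions 1 and 2 with $\epsilon_{\rm app}=0$, and on which*
$$
\inf_{\alpha,\beta\in(0,1],\ \eta=1}\mathcal R_K\ge cK^{-4/9},\qquad\inf_{\alpha,\beta,\eta\in(0,1]}\mathcal R_K\ge cK^{-1/2}.
$$

*Proof:* See Appendix G. ∎

**Corollary 1.** *Fix $\gamma$, $B\ge B_0$, and $d_w\ge7$, and let $\epsilon_{\rm app}=0$. With optimal constant stepsizes, the worst-case value of $\mathcal R_K$ and the resulting sample complexity are as follows.*

| Algorithm | $\alpha$ | $\beta$ | $\eta$ | $\mathcal R_K$ | Transitions |
|---|---|---|---|---|---|
| A2C | $K^{-5/9}$ | $c_0K^{-2/9}$ | $1$ | $\Theta(K^{-4/9})$ | $\Theta(\epsilon^{-9/4})$ |
| HB-A2C | $K^{-1/2}$ | $c_0K^{-1/8}$ | $K^{-1/8}$ | $\Theta(K^{-1/2})$ | $\Theta(\epsilon^{-2})$ |

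*Proof:* Both rows satisfy (6), so Theorem 1 gives the upper bounds. Theorem 2, with the features padded by zeros, gives the lower bounds. ∎

Thus one additional vector in the critic saves a factor of order $\epsilon^{-1/4}$ in transitions, with the actor recursion unchanged. The comparison concerns Algorithm 1 with constant stepsizes and the criterion $\mathcal R_K$. Theorem 2 makes no claim about methods that batch or discard observations, or that modify the actor.

## Appendix A: Proof of Lemma 1

The ridge objective at $w_v$ is at most $2B^2\rho$, which gives the first two claims. Put $h=\rho^{1/4}$ and $t=\|v'-v\|$. The last claim is immediate for $t\ge h$, so assume $0<t<h$.

Let $\tau$ be the smallest integer with $\gamma^\tau\le\rho^2$. Then $\tau h\le C$. Let $\mu_v^\tau$ consist of the terms $j<\tau$ in (1), so that the omitted mass is at most $\rho^2$. For $\|v_1-v_2\|\le h$, the likelihood ratio of the first $\tau$ actions gives
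$$
\Big|\frac{d\mu_{v_1}^\tau}{d\mu_{v_2}^\tau}-1\Big|\le e^{B\tau\|v_1-v_2\|}-1\le\frac{C\|v_1-v_2\|}h . \tag{14}
$$
In particular,
$$
\|f\|_{\mu_{v_1}}^2\le C\|f\|_{\mu_{v_2}}^2+\rho^2\|f\|_\infty^2. \tag{15}
$$

Define $Lf=(\Sigma_v+\rho I)^{-1}\int\phi f\,d\mu_v$. Then $u(v)=LV_v$, $\|Lf\|\le\rho^{-1/2}\|f\|_{\mu_v}$, and $\|L(\phi^\top w)\|\le\|w\|$. Set $v''=v+(h/t)(v'-v)$. Assumption 2 at $v''$ and (15) imply $\|LV_{v''}\|\le C$. By smoothness,
$$
\Big\|V_{v'}-V_v-\frac th(V_{v''}-V_v)\Big\|_\infty\le Cth .
$$
Therefore $\|LV_{v'}-u(v)\|\le Ct/h+Cth\rho^{-1/2}\le Ct/h$.

It remains to compare $LV_{v'}$ with $u(v')$. Let $e=V_{v'}-\phi^\top u(v')$. The optimality condition $\int\phi e\,d\mu_{v'}=\rho u(v')$ gives, for every unit vector $x$,
$$
\langle x,u(v')-LV_{v'}\rangle=\int fe\,d(\mu_{v'}-\mu_v),\qquad f=x^\top(\Sigma_v+\rho I)^{-1}\phi .
$$
Here $\|f\|_{\mu_v}\le\rho^{-1/2}$, $\|f\|_\infty\le\rho^{-1}$, and $\|e\|_\infty\le C$. Also $\|e\|_{\mu_v}\le C\sqrt\rho$ by (15). By (14), the integral is at most
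$$
C\frac th\|f\|_{\mu_v}\|e\|_{\mu_v}+2\rho^2\|fe\|_\infty\le C\Big(\frac th+\rho\Big).
$$
Adding the two bounds completes the proof.

## Appendix B: Proof of Lemma 2

Put $g=A\Delta_k+y_k$. From (7), $x(S_{k+1})+z_k=x(S_k)-\beta g$. Squaring and using Young's inequality gives
$$
\begin{aligned}
\|x(S_{k+1})\|^2+2\langle z_k,x(S_{k+1})\rangle\le{}&\|x(S_k)\|^2-2\beta\langle\Delta_k,g\rangle\\
&+\frac{\beta^2}\eta\big(\|n_{k-1}\|^2+2\|g\|^2\big).
\end{aligned}
$$
By convexity, $\|n_k\|^2-\|n_{k-1}\|^2\le\eta(\|g\|^2-\|n_{k-1}\|^2)$. Adding $\beta^2/\eta^2$ times this inequality, we obtain
$$
\|S_{k+1}\|_E^2+2\langle z_k,x(S_{k+1})\rangle\le\|S_k\|_E^2-2\beta\langle\Delta_k,g\rangle+\frac{3\beta^2}\eta\|g\|^2 .
$$
By (4), $\|g\|^2\le3(4\|\Delta_k\|_\Sigma^2+\|f_k\|_*^2+\|e_k\|^2)$ and
$$
-2\langle\Delta_k,g\rangle\le-\tfrac32\sigma\|\Delta_k\|_\Sigma^2+\tfrac2\sigma\|f_k\|_*^2+2\|\Delta_k\|\|e_k\| .
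$$
This proves (8) when $c_0\le\sigma/72$.

By (8), the evolution with no input and no residual is nonexpansive. Since $\|G_0y\|_E^2=2\beta^2\|y\|^2$, the first bound in (9) follows.

Summing (8) shows that the map $(y_j)_{j<\ell}\mapsto\sum_{j<\ell}G_j\Sigma^{1/2}y_j$ has squared operator norm at most $C\beta$. Its rank is at most $2d_w$. Its squared Hilbert–Schmidt norm, which equals $\sum_{j<\ell}\mathbb E_v\|G_j\phi\|_E^2$, is therefore at most $2d_wC\beta$ for every $\ell$. This is the second bound.

Finally, summing (8) with a constant input gives $\sum_{j<\ell}\|\Gamma_jy\|_\Sigma^2\le C\ell\|y\|_*^2$. Take $y=\phi(s)$ and use $\mathbb E_v\|\phi\|_*^2=d_w$.

## Appendix C: Proof of Lemma 3

### A. Change of measure

Let $t(k)$ be the largest $t\in[1,k]$ with $\chi_{t-1}=0$. Call a step $k<\ell$ *good* if $t(k)$ exists and $(k-t(k)+1)\theta_{t(k)}\le1$. Let $I_k$ be the indicator of this $\mathcal F_k$-measurable event, and set $I_\ell=0$. We claim that, for every function $\Lambda\ge0$ of an observation and $0\le j\le k$,
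$$
\mathbb E[I_k\mathbf 1_{\{t(k)>j\}}\Lambda(o_k)\mid\mathcal F_j]\le C\,\mathbb E_{v_0}\Lambda,\qquad\mathbb E[I_k\theta_k^2\Lambda(o_k)]\le C\Theta^2\,\mathbb E_{v_0}\Lambda. \tag{16}
$$

Fix $t\in(j,k]$ and condition on the history just before $s_t$ is drawn. Suppose that $\chi_{t-1}=0$ and $(k-t+1)\theta_t\le1$. The parameter $v_t$ is already determined, because $\delta(w_{t-1};o_{t-1})$ does not involve $s_t$ after a restart. Since $\alpha\le\theta_t^2$, (5) gives
$$
\theta_i\le\theta_t+9B^2\alpha/\theta_t\le10B^2\theta_t,\qquad t\le i\le k.
$$
Hence the law of $(o_t,\dots,o_k)$ has density at most $\exp(B\sum_{i=t}^k\theta_i)\le e^{10B^3}$ relative to its law under $\pi_{v_0}$. The conditional expectation of $\mathbf 1_{\{t(k)=t\}}\Lambda(o_k)$ is thus at most $C\gamma^{k-t}$ times the mean of $\Lambda$ under $s\sim\nu P^{k-t}$ and $\pi_{v_0}$. Summing over $t$ and using (1) proves the first bound. Inserting $\theta_k^2\le C\theta_t^2$ proves the second.

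For $k<\ell$, Markov's inequality also gives
$$
\mathbb P(I_k=0)\le\gamma^k+\sum_{t=1}^k\gamma^{k-t}(k-t+1)^2\,\mathbb E\theta_t^2\le\gamma^k+C\Theta^2 .
$$
So $N=\sum_{k=0}^\ell(1-I_k)$ satisfies $N\ge1$ and $\mathbb EN\le C(1+\ell\Theta^2)$.

### B. Two Poisson equations

Write $\omega_k=(w_k,1)$ and pad $n_k,z_k$ with a zero. Then $\xi_k=(Z(o_k)-\mathbb E_{v_0}Z)\omega_k$, where
$$
Z(o)=\psi(o)\,(\chi\phi(s')-\phi(s),\ r)^\top .
$$
For a bounded function $F$ with $\mu F=0$, let $\hat U=\sum_{j\ge0}(\gamma P)^jF$ and $\mathcal UF=\hat U-\mu\hat U$. Since $\nu\hat U=\mu F/(1-\gamma)=0$, we have
$$
\mathcal UF(s)-\mathbb E_{v_0}[\mathcal UF(s')\mid s]=F(s).
$$
The operator $\mathcal U$ is bounded in the supremum norm and, by (3), in $L^2(\mu)$. Define
$$
U_1=\mathcal U\big(\mathbb E_{v_0}[Z\mid s]-\mathbb E_{v_0}Z\big),\qquad U_2=\mathcal UU_1,
$$
$$
Z_1(o)=Z(o)-\mathbb E_{v_0}Z+U_1(s')-U_1(s),\qquad Z_2(o)=U_1(s)+U_2(s')-U_2(s).
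$$
Under $\pi_{v_0}$, both $Z_1$ and $Z_2$ have mean zero given $s$. For any linear map $T$, the function
$$
\Lambda_T(o)=\|TZ_1(o)\|_F^2+\|TZ_2(o)\|_F^2+\|TU_2(s')\|_F^2
$$
satisfies
$$
\Lambda_T\le C\|T\|^2,\qquad\mathbb E_{v_0}\Lambda_T\le C\,\mathbb E_{v_0}\|T\psi\|^2. \tag{17}
$$

Abbreviate $U_{i,k}=U_i(s_k)$ and $Z_{i,k}=Z_i(o_k)$. Since $\omega_k-\omega_{k-1}=-\beta n_{k-1}-z_{k-1}$,
$$
\xi_k=Z_{1,k}\omega_k+\partial(U_{1,k}\omega_{k-1})-\beta U_{1,k}n_{k-1}-U_{1,k}z_{k-1}.
$$
For every sequence $y$, we also have
$$
U_{1,k}y_{k-1}=Z_{2,k}y_{k-1}+\partial(U_{2,k}y_{k-1})+U_{2,k+1}(y_k-y_{k-1}).
$$
Applying this identity to $y=\omega$ and $y=n$ yields
$$
\xi_k=X_k+\partial Y_k+\partial^2p_k+\partial q_k-\beta U_{2,k+1}(n_k-n_{k-1})-U_{1,k}z_{k-1}, \tag{18}
$$
where
$$
X_k=Z_{1,k}\omega_k-\beta Z_{2,k}n_{k-1},\qquad Y_k=Z_{2,k}\omega_{k-1},
$$
$$
p_k=U_{2,k}\omega_{k-1},\qquad q_k=U_{2,k+1}(\omega_k-\omega_{k-1})-\beta U_{2,k}n_{k-1}.
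$$

### C. Verification of the four properties

Let $L_k=\pi_{v_0}(a_k|s_k)/\pi_{v_k}(a_k|s_k)$. Since $\alpha\ell\le1$, we have $L_k\le C$ and $|1-L_k|\le C\theta_k$. Set
$$
m_k=I_kL_kX_k+\partial(I_kL_kY_k),
$$
$$
f_k=I_k(1-L_k)X_k+\partial\big(I_k(1-L_k)Y_k\big)-\beta I_kU_{2,k+1}(n_k-n_{k-1}).
$$
Reset $p_0,p_1,q_0$ to zero, and let $e_k$ be the remainder of $\xi_k$.

By (18), $e_k=-U_{1,k}z_{k-1}$ whenever $k\ge2$ and $I_k=I_{k+1}=1$. In all cases, $\|e_k\|\le C$. Together with (5), this proves properties 2 and 4. Property 3 follows from (5), (16), and (17) with $T=\mathrm{diag}(\Sigma^{-1/2},I)$, since then $\mathbb E_{v_0}\|T\psi\|^2\le d_w+B^2$.

For property 1, both $I_kL_kX_k$ and $I_kL_kY_k$ have mean zero given $\mathcal F_k$. Thus $\sum_kT_km_k$ is a combination of three martingale sums, one of which has shifted coefficients $T_{k-1}$. We treat them in the same way. The squared increments are at most $CQ_k$, where $Q_k=I_k\Lambda_{T_k}(o_k)$. The second-moment bound follows from (16) and (17).

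If $\max_k\|T_k\|^2\le t$, then $Q_k\le Ct$. Separating the event that no new episode starts after time $j+1$, we obtain
$$
\mathbb E\Big[\sum_{k\ge j}Q_k\,\Big|\,\mathcal F_{j+1}\Big]\le Ct+C\sum_{k>j}\big(t\gamma^{k-j-1}+\mathbb E_{v_0}\|T_k\psi\|^2\big)\le Ct .
$$
Expanding over ordered indices and conditioning successively, as in Khasminskii's lemma, gives $\mathbb E(\sum_kQ_k)^8\le8!\,(Ct)^8$. Burkholder's inequality [23] states that Hilbert-space martingale differences satisfy
$$
\mathbb E\Big\|\sum_kd_k\Big\|^{16}\le15^{16}\,\mathbb E\Big(\sum_k\|d_k\|^2\Big)^8.
$$
This proves the sixteenth-moment bound.

## Appendix D: Proof of Lemma 4

We have $M_k=-\sum_{j<k}G_{k-1-j}m_j^{\rm c}$. By (9), property 1 of Lemma 3 applies with $t=C\beta$. It gives $\mathbb EM_k=0$, $\mathbb E\|M_k\|_E^2\le C\beta$, and $\mathbb E\|M_k\|_E^{16}\le C\beta^8$. Since $\ell\le1/\alpha\le\beta^{-4}$, a union bound gives $\mathbb P(\mathcal G^c)\le C\beta^4$.

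The first component of $\sum_{j<k}M_j$ is $-\sum_{j<k}\Gamma_{k-1-j}m_j^{\rm c}$. The same property with $t=C\ell$ bounds its second moment in $\|\cdot\|_\Sigma$.

For $R$, define the filter $(\mathcal Hy)_k=\eta\sum_{j=0}^k(1-\eta)^{k-j}y_j$. Summation by parts gives $\|(\mathcal H\partial y)_k\|\le2\eta\sup_j\|y_j\|$. Put $y=(\partial p+q)^{\rm c}$ and $y_j^+=y_{j+1}$. Since $y_0=0$ and summation commutes with $\mathcal H$,
$$
R_{k+1}=\big(-\beta(\mathcal Hy^+)_k,\ -(\mathcal H\partial y)_k\big).
$$
By property 2, the first component has norm at most $C\beta(\eta+\beta)\le C\beta\eta$, and the second has norm at most $C\eta$. Both claims about $R$ follow.

## Appendix E: Proof of Lemma 5

By (2), (3), Assumption 1, and Lemma 1,
$$
\frac{v_{j+1}-v_j}\alpha=\nabla J(v_0)+H(w_j-u)+\xi_j^{\rm a}+\mathcal O(\sqrt\rho+\theta_j),
$$
where $H=\mathbb E_{v_0}[\nabla\log\pi_{v_0}(a|s)(\chi\phi(s')-\phi(s))^\top]$ satisfies $\|Hx\|\le2B\|x\|_\Sigma$. Sum over $j<k$. On $\mathcal G$, the resulting terms have the following second moments.

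- The terms from $M$, $R$, and $D$ contribute at most $C\ell$, $C\ell^2\beta^2\eta^2$, and $C\ell^2W$, by Lemma 4 and the definition of $W$.
- The terms $m^{\rm a}$ contribute at most $C\ell$, and the telescoping terms contribute at most $C$.
- The terms $f^{\rm a}$ and $\mathcal O(\sqrt\rho+\theta_j)$ contribute at most $C\ell^2(\mathcal E+\Theta^2)$.
- Since $(\sum_j\|e_j\|)^2\le C\ell(N+\mathcal W)$, the terms $e^{\rm a}$ contribute at most $C\ell^2(\mathcal E+\Theta^2+W)$.

On $\mathcal G^c$, the whole sum has norm at most $C\ell$. This event contributes at most $C\ell^2\beta^4\le C\ell$. Multiplying by $\alpha^2$ proves the lemma.

## Appendix F: Proof of Lemma 6

### A. Analysis of the tracking error

The sequence $D$ starts at $S_0$ and obeys (7) with the actual residuals $z_k$. Its input is $-b-f_k^{\rm c}+A\Delta_k^R-e_k^{\rm c}$, where $\Delta_k^R$ is the first component of $R_k$.

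On $\mathcal G$, we have $\|D_k\|_E\le C$. For small $c_0$, we also have
$$
\langle z_k,x(D_{k+1})\rangle\ge\|z_k\|\Big(4B-\|u\|-\frac\beta\eta\|n_k\|-\frac12-C\beta\Big)\ge\|z_k\| .
$$
Let $\Xi=\ell\mathcal E+N+\sum_{k<\ell}\|f_k\|_*^2$. Then $\Xi\ge1$ and $\mathbb E\Xi\le C\ell(\mathcal E+\Theta^2)$. Sum (8) over the block. The term $C\beta\sum_k\|z_k\|$ arising from $e$ is absorbed because $\beta\le c_0$. On $\mathcal G$, we obtain
$$
\|D_\ell\|_E^2+\mathcal W\le\|S_0\|_E^2+C\beta\Xi. \tag{19}
$$

### B. Analysis of the fluctuation

Write $D=D^\circ+D'$, where $D^\circ$ evolves from $S_0$ with no input and no residual. Then $D^\circ$ is bounded and $\mathcal F_0$-measurable. Applying (8) to $D'$, which starts at zero, gives $\|D_\ell'\|_E^2\le C(\beta\Xi+\mathcal W)$ on $\mathcal G$. By Young's inequality,
$$
2\langle D_\ell',M_\ell\rangle_E\le\tfrac12(\beta\Xi+\mathcal W)+C\|M_\ell\|_E^2 .
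$$
Combining this with (19) and $\|R_\ell\|_E\le C\beta$, we obtain on $\mathcal G$
$$
\|S_\ell\|_E^2\le\|S_0\|_E^2-\tfrac12\mathcal W+C\beta\Xi+C\|M_\ell\|_E^2+2\langle D_\ell^\circ,M_\ell\rangle_E .
$$
Since $\mathbb EM_\ell=0$, Lemma 4 gives
$$
\big|\mathbb E[\mathbf 1_{\mathcal G}\langle D_\ell^\circ,M_\ell\rangle_E]\big|=\big|\mathbb E[\mathbf 1_{\mathcal G^c}\langle D_\ell^\circ,M_\ell\rangle_E]\big|\le C\beta .
$$
On $\mathcal G^c$, we use $\|S_\ell\|_E\le C$. Altogether,
$$
\mathbb E\|S_\ell\|_E^2\le\|S_0\|_E^2-\tfrac12\beta\ell W+C\beta\ell(\mathcal E+\Theta^2). \tag{20}
$$

### C. Analysis of the reference drift

By Lemma 1 and $1/(\beta\ell)\le\rho^{3/4}$,
$$
\frac{\mathbb E\|S'\|_E^2-\mathbb E\|S_\ell\|_E^2}{\beta\ell}\le C\rho^{3/4}\big(\rho^{-1/4}\Theta+\rho\big)\le C(\Theta^2+\rho).
$$
Together with (20), this proves the lemma.

## Appendix G: Proof of Theorem 2

### A. Construction

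Put $\lambda=K^{-4/9}$ and $h=\lambda^{1/4}$. The MDP has five components, and $\nu$ is uniform on their five root states. Each component has its own scalar actor coordinate, which we call $v$. Different components use different critic coordinates, and each root has its own unit feature vector. There is also an absorbing state $\bot$ with zero feature and zero reward. Unless specified otherwise, a state has one action and moves to $\bot$.

We can give a state any smooth mean reward $F(v)$ with $|F|\le2$. To do so, append an independent sign to its action, chosen with probabilities $(1\pm F(v)/4)/2$, and pay the reward $\pm4$.

*Components 1–3.* These are bandits with scales $b=1$, $b=\sqrt\lambda$, and $b=K^{-1/4}$. Action $a\in\{0,1,2\}$ has probability $(2+\sin(bv+2\pi a/3))/6$. The reward is $\mathbf 1_{\{a=0\}}+\zeta$, where $\zeta$ is independent and uniform on $[-1,1]$. The root value is $(2+\sin bv)/6$.

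*Component 4.* The root chooses to move to a state $s^{(1)}$ with probability $p(v)=e^{\sin v}/3$, and otherwise to $\bot$. State $s^{(1)}$ pays $1-\gamma$ and moves to $s^{(2)}$, which pays $1$. Both states have value $1$, and they share one unit feature vector. The root has mean reward $\cos v-\gamma p(v)$, so its value is $\cos v$.

*Component 5.* Let $x=1+v/h$. Fix a smooth, odd, nonincreasing function $U$ with $U(x)=-2x$ on $[-1,1]$, $|U|\le3$, and compactly supported derivative. Fix a smooth, compactly supported $\vartheta$ with $\vartheta(t)=t/4$ on $[-1,1]$ and $|\vartheta|\le1/2$.

The root chooses a leaf $\varsigma\in\{\pm1\}$ with probability $(1+\varsigma\vartheta(hx))/2$. Leaf $\varsigma$ has mean reward $\varsigma\sqrt\lambda\,U(x)$, and its feature is $\varsigma\sqrt\lambda$ times a unit vector shared by the two leaves. The root has mean reward
$$
F(v)=-2\gamma h\,\vartheta(hx)^2-\gamma\sqrt\lambda\,\vartheta(hx)U(x).
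$$
Its value is therefore $-2\gamma h\,\vartheta(hx)^2$, whose derivative in $v$ is $-\gamma\sqrt\lambda\,x/4$ for $|hx|\le1$.

All action probabilities are bounded below. Their first two derivatives are uniformly bounded because $\sqrt\lambda/h^2=1$. Every value function is represented exactly by a vector of norm at most $4$. Both assumptions thus hold with an absolute constant $B_0$.

Each partial derivative of $J$ is $(1-\gamma)/5$ times the derivative of the corresponding root value. A *visit* to a component is an episode that starts at its root. At every step, such a visit starts with probability at least $(1-\gamma)/5$.

### B. Small and large actor stepsizes

This part holds for every $\beta$ and $\eta$. In a bandit with scale $b$, we have $|bv_k|\le C\alpha b^2k$. As long as $|bv_k|\le1$, we have $\|\nabla J\|\ge cb$. Hence
$$
\mathcal R_K\ge c\min\{b^2,1/(\alpha K)\}. \tag{21}
$$

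In component 1, let $y$ be the actor increment at a visit. Conditional on the past, $|y|\le C\alpha$ and $\mathbb Ey=\alpha\cos v/6$. The score has magnitude at most $1$ and second moment at least $1/12$. Averaging over $\zeta$ therefore gives $c\alpha^2\le1-\mathbb E\cos2y\le C\alpha^2$. Also $|\mathbb E\sin2y|\le\alpha|\cos v|/3+C\alpha^3$. Consequently, by Young's inequality,
$$
\begin{aligned}
\mathbb E\cos^2(v+y)-\cos^2v&=\big(\tfrac12-\cos^2v\big)(1-\mathbb E\cos2y)-\sin v\cos v\;\mathbb E\sin2y\\
&\ge c\alpha^2-C\alpha\cos^2v .
\end{aligned}
$$
Summing over the visits that start before time $K$ gives
$$
\mathcal R_K\ge c\alpha-\frac C{\alpha K}. \tag{22}
$$

For a large constant $C_1$, use (21) with $b=K^{-1/4}$ when $\alpha\le C_1K^{-1/2}$, and use (22) otherwise. This proves the second claim of the theorem.

Since $K=\lambda^{-9/4}$, (21) with $b=\sqrt\lambda$ and (22) also give $\mathcal R_K\ge c\lambda$ when $\alpha\le\lambda^{5/4}$ or $\alpha\ge\lambda$. From now on, assume
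$$
\eta=1,\qquad\lambda^{5/4}<\alpha<\lambda .
$$

### C. A fast critic is biased

Suppose $\beta\ge10^{-4}\sqrt\lambda$. Consider component 4, and let $w$ be the critic coordinate shared by $s^{(1)}$ and $s^{(2)}$. A visit reaches $s^{(1)}$ with probability $\gamma p(v)$. Without projection, it then changes $w$ to
$$
\begin{cases}(1-\beta)w+\beta(1-\gamma)&\text{with probability }1-\gamma,\\(1-\beta)(w+\beta(1-\gamma))+\beta&\text{with probability }\gamma.\end{cases}
$$
The individual updates are nondecreasing in $w$, and projection can only decrease a nonnegative coordinate. Thus $w\in[0,2]$ at episode boundaries, and the conditional mean increments over a visit satisfy
$$
\mathbb E[\Delta w]\le\beta\gamma p(v)\big(1-w-\beta\gamma(1-\gamma)\big),
$$
$$
\mathbb E[\Delta v]=\alpha\big(-\sin v+\gamma p(v)\cos v\,(w-1)\big).
$$
For $\Psi=\sin v+(\alpha/\beta)w$, the terms containing $w-1$ cancel up to a factor $\sin^2v$. Hence
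$$
\mathbb E[\Delta\Psi]\le-c\alpha\beta+C\alpha|\sin v|+C\alpha^2 .
$$
Other episodes cannot increase $\Psi$, and $|\Psi|\le3$ for large $K$. Summing over the episodes that start before time $K$ gives
$$
\frac1K\sum_{k<K}\mathbb E|\sin v_k|\ge c\beta-C\alpha-\frac C{\alpha K}\ge c\sqrt\lambda-C\lambda .
$$
Jensen's inequality yields $\mathcal R_K\ge c\lambda$.

### D. A slow critic cannot track

Suppose $\beta<10^{-4}\sqrt\lambda$. In component 5, let $x_i$ and $w_i$ be the scaled actor and the leaf critic coordinate at the start of visit $i$. Thus $x_0=1$ and $w_0=0$.

Stop at the first visit with $|x_i|>9$ or $|w_i|>4$. Before then, each root coordinate is a convex combination of absolutely bounded targets, and the shared coordinate of component 4 lies in $[0,3]$. The projection is therefore inactive if $B_0$ is large enough.

The increments of $x$ and $w$ during a visit are $\mathcal O(\alpha/h)$ and $\mathcal O(\beta\sqrt\lambda)$. The mean actor direction at the root is $F'(v)+\gamma\sqrt\lambda\,w_i/4$. The leaves contribute $\gamma h\,\vartheta(hx_i)U'(x_i)+\mathcal O(\alpha)$, where the error accounts for the preceding root update. With $\hat\alpha=\gamma\alpha h/4$ and $\hat\beta=\gamma\beta\lambda$, the conditional mean increments are thus
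$$
\mathbb E[\Delta x]=\hat\alpha\big(-x_i+w_i-U(x_i)+\mathcal O(\sqrt\lambda)\big),\qquad\mathbb E[\Delta w]=\hat\beta\big(U(x_i)-w_i+\mathcal O(\sqrt\lambda)\big).
$$
Our stepsize restrictions give $\hat\beta/\hat\alpha\le1/2000$.

Define $\bar w_0=0$ and $\bar w_{i+1}=\bar w_i+\hat\beta(U(x_i)-\bar w_i)$, so that $|\bar w_i|\le3$. Up to $\mathcal O(\sqrt\lambda)$, the difference $w_i-\bar w_i$ is a geometrically weighted martingale sum whose squared increment bounds total at most $C\beta$. By Azuma's inequality, $|w_i-\bar w_i|\le1/400$ except with probability $2e^{-c/\beta}$.

Similarly, the martingale part of $x$ over $n$ visits is at most $(1+\hat\alpha n)/200$ in magnitude, except with probability $2e^{-ch^3/\alpha}\le2e^{-c\lambda^{-1/4}}$. A union bound shows that, with probability $1-o(1)$, the estimate on $w_i-\bar w_i$ and
$$
\Big|x_j-x_i-\hat\alpha\sum_{m=i}^{j-1}d_m\Big|\le\frac{1+\hat\alpha(j-i)}{100},\qquad d_m=-x_m+\bar w_m-U(x_m), \tag{23}
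$$
hold for all $i\le j\le K$, up to and including the stopping visit.

We work on this event. Single increments of $x$ are $o(1)$. When $|x_m|\ge7$, the drift $d_m$ points toward zero and has magnitude at least $1$. So (23) keeps $|x_m|\le8$. The stopping condition is never met, and $|d_m|\le14$. Note that $d_m=x_m+\bar w_m$ whenever $|x_m|\le1$.

Suppose $x_i\ge1$, and let $j$ be the first later visit with $x_j\le1/2$, if there is one. We make three observations.

1. By (23) and $|d_m|\le14$, we have $j-i\ge1/(30\hat\alpha)$.
2. We have $\bar w_j\le-3/4$. Indeed, if $\bar w>-3/4$ throughout $[i,j)$, then $d_m\ge1/8$ whenever $x_m\in[7/8,1]$, and (23) prevents a downward crossing of that interval. So $\bar w\le-3/4$ at some visit in $[i,j)$. This persists until $j$, because $U(x_m)\le-1$ on $[i,j)$.
3. During the next $41/\hat\alpha$ visits, $\bar w\le-3/4+246\hat\beta/\hat\alpha\le-5/8$. Hence $d_m\le-1/16$ while $x_m\in[-1,9/16]$. By (23), $x$ stays below $9/16$ until it reaches $(-\infty,-1]$, which it does within these visits.

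The symmetric argument then applies, and the two alternate. Each stretch of at most $41/\hat\alpha$ uncontrolled visits is preceded by at least $1/(30\hat\alpha)$ visits with $|x|\ge1/2$. Therefore, for every $n\le K$, at least $cn$ of the first $n$ visits have $|x|\ge1/2$. At each of them, $\|\nabla J\|^2\ge c\lambda$.

With probability $1-o(1)$, at least $cK$ visits start before time $K$. Thus $\mathcal R_K\ge c\lambda=cK^{-4/9}$, which completes the proof.
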